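# The Worst-Case Cost of Demographic Parity in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Imposing fairness on a Markov decision process (MDP) can reduce the decision-maker's reward. We determine the worst-case cost of time-averaged demographic parity, for rewards in $[0,1]$ and policies that may randomize and use memory. First, for binary decisions, we show that any policy can be made fair to within $\epsilon$, under all dynamics and without group labels, while keeping a $\sqrt\epsilon$ fraction of its reward. Over long horizons, no group-blind policy can guarantee a larger fraction, even for two groups whose different dynamics are known. Second, we give the exact trade-off for group-blind policies for all individual rewards under which exact parity is always feasible. It depends on a single geometric constant. Finally, for scalar state-independent individual rewards and discount factor at least $1/2$, we show that any learning algorithm that uses geometrically stopped rollouts can explore with exact fairness, using at most twice as many individuals in expectation.

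## 1 Introduction

A bank that deals with the same customers for years changes their circumstances with every decision. Fairness constraints designed for a single decision can then backfire (Liu et al., 2018). Wen et al. (2021) therefore model each individual by a Markov decision process (MDP), and ask that all groups receive the same expected benefit, averaged over time, up to a tolerance $\epsilon$. They compute the best such policy when the MDP is finite and known and the policy may depend on the individual's group.

In practice, the dynamics are rarely known, and the use of group membership is often forbidden. The conservative baseline of Wen et al. needs neither, because it ignores the state, and they explore unknown MDPs in the same way. However, a policy that ignores the state can lose almost all of the reward, and can need exponentially many trials to reach a state that matters. They leave open how much reward fairness has to cost.

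This paper answers that question in the worst case. Throughout, rewards lie in $[0,1]$, policies may randomize and use memory, and groups may have different dynamics. Suppose decisions are binary and the best group-blind policy earns $v$. We prove that the largest reward a fair group-blind policy can guarantee, over all populations and horizons, is

$$
v\sqrt\epsilon\quad\text{if } v\le\sqrt\epsilon,\qquad\qquad \frac{v^2+\epsilon}{2}\quad\text{if } v\ge\sqrt\epsilon .
$$

For comparison, the obvious method of following the unconstrained policy with probability $\epsilon$ guarantees $\epsilon v$.

Our algorithm follows the given policy until a random time, reverses the decision proposed at that time, and repeats the reversed decision from then on. It uses no model and no group labels, and it is fair under all dynamics. The matching lower bound needs only two groups with known dynamics. Thus, in the worst case, a model is of no help in making a blind policy fair. Table 1 compares several settings.

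| Setting | Fraction of reward that can be guaranteed |
|---|---|
| One decision, group-blind or group-aware | $(1+\epsilon)/2$ |
| Any horizon, group-aware, known dynamics | $(1+\epsilon)/2$ |
| Any horizon, group-blind, known dynamics | $\sqrt\epsilon$ |
| Any horizon, blind or aware, fair under all dynamics | $\sqrt\epsilon$ |
| Any horizon, equalized odds with a hidden label, aware, known dynamics | $\sqrt\epsilon$ |
| Any horizon, policies that ignore the state | $0$ |

*Table 1: Exact worst-case fractions for binary decisions and two groups.*

We prove the result for individual rewards that may be vectors and may depend on the state, provided exact parity is always feasible. The square root becomes the power $\sigma/(1+\sigma)$, where $\sigma$ measures how hard a decision is to offset. For example, $\sigma=k-1$ for a decision with $k$ exclusive outcomes. For binary decisions, a finite horizon and $\epsilon=0$, we also compute, for any given MDP, the best blind policy that is fair under all dynamics.

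Lastly, we study exploration. For scalar state-independent individual rewards and discount factor $\gamma\ge1/2$, a learner can collect $n$ geometrically stopped rollouts of arbitrary policies from $n/\gamma$ individuals in expectation. Meanwhile, each individual's realized lifetime benefit equals a lottery number drawn before they arrive. For general finite $\sigma$, evaluating a policy to accuracy $\alpha$ with exactly fair blind policies takes order $\alpha^{-\max\{2,\sigma\}}$ individuals in the worst case, up to a logarithm at $\sigma=2$.

**Related work.** The price of fairness has been studied in resource allocation (Bertsimas et al., 2011) and in classification (Corbett-Davies et al., 2017; Menon and Williamson, 2018; Zhao and Gordon, 2019), including for blind classifiers (Lipton et al., 2018). The first two rows of Table 1 are elementary and are included for comparison. Randomly flipping the output of a classifier goes back at least to Hardt et al. (2016).

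With dynamics, the closest works are Chi et al. (2022) and Jabbari and Wang (2026). The former bound the disparity between groups that have different MDPs, and note that parity can be infeasible. The latter bound the price of equalizing mean credit scores in a particular selection model. We know of no earlier tight bound on the cost of blind or model-free parity in general MDPs.

For learning, Satija et al. (2023) maintain approximate parity with high probability in tabular MDPs, using group labels and a strictly fair initial policy. As in safe reinforcement learning (Yu et al., 2024), the bounds diverge as the slack tends to zero. Yin et al. (2023) allow sublinear cumulative violation. These works bound regret. We bound the number of samples, and we allow neither slack nor a probability of violation. Jabbari et al. (2017) show that exact fairness forces exponentially slow learning under a different, meritocratic definition.

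Several of our tools have precedents. Quotas link repeated decisions in mechanism design (Jackson and Sonnenschein, 2007; Frankel, 2016), and Section 5 uses the promised-utility method (Spear and Srivastava, 1987; Blanchard and Jaillet, 2024). Alamdari et al. (2024) argue that sequential fairness calls for memory. Fairness shields (Cano et al., 2025) also override a black-box policy, but they observe group labels and balance decisions across different individuals.

## 2 The Cost of Fairness for MDPs

**Preliminaries.** Let $S$ and $A$ be finite sets of states and actions. Action $a$ in state $s$ gives the decision-maker a reward $R_{s,a}\in[0,1]$ and gives the individual a reward $\rho_{s,a}\in\mathbb R^d$. Both are known. Step $t$ has weight $w_t$, where either $w_t=(1-\gamma)\gamma^t$ for $t\ge0$ and some $\gamma\in(0,1)$, or $w_t=1/T$ for $0\le t<T$. We call this choice the *horizon*, and call it *long* if $w_0$ is small. The remaining weight is $W_t=\sum_{j\ge t}w_j$, with $W_\infty=0$. We write $x_+=\max\{x,0\}$.

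*Dynamics* $P$ specify the distribution of $s_0$ and, for each history $(s_0,a_0,\dots,s_t,a_t)$, the distribution of $s_{t+1}$. They form an MDP if the latter depends only on $(s_t,a_t)$. A policy may use the whole history and private randomness. Under policy $\pi$ and dynamics $P$, let

$$
R_P^{(\pi)}=\mathbb E\sum_t w_tR_{s_t,a_t},\qquad \rho_P^{(\pi)}=\mathbb E\sum_t w_t\rho_{s_t,a_t}.
$$

A *population* consists of finitely many groups $z$, with proportions $p_z$ and dynamics $P_z$. A *blind* policy is the same for every group, whereas an *aware* policy is a tuple $(\pi_z)$. We write $R^{(\pi)}$ for the reward averaged over the population, and $\rho_z^{(\pi)}$ for the expected individual reward of group $z$.

**Fairness.** We call the map $a\mapsto\rho_{s,a}$ the *menu* at $s$. We fix a finite set $\mathcal M$ of menus, and consider all state spaces whose menus belong to $\mathcal M$. Individual rewards are *state-independent* if $|\mathcal M|=1$. Let $H_m$ be the convex hull of the values of menu $m$, and let

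$$
U=\operatorname{conv}\bigcup_{m\in\mathcal M}H_m,\qquad C=\bigcap_{m\in\mathcal M}H_m .
$$

Thus $U$ contains every expected individual reward that can occur, and $C$ contains those that can be delivered in every state. We assume that $U$ is not a single point.

**Definition 2.1.** Let $\epsilon\in[0,1]$. A policy satisfies *$\epsilon$-parity* if the vectors $\rho_z^{(\pi)}$ lie in a common translate of $\epsilon U$. It satisfies *robust $\epsilon$-parity* if this holds for every choice of the groups' dynamics.

When $U=[0,1]$, this is the condition $|\rho_z^{(\pi)}-\rho_{z'}^{(\pi)}|\le\epsilon$ of Wen et al. (2021). Exact parity is feasible in every population if and only if $C\ne\varnothing$. Indeed, a policy can always deliver a fixed point of $C$. Conversely, there may be one group for each menu, confined to a state with that menu.

**Definition 2.2.** The *asymmetry* $\sigma$ is the least $\lambda>0$ such that $C$ contains a translate of $-U/\lambda$. If there is no such $\lambda$, then $\sigma=\infty$.

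Since $C\subseteq U$, we have $\sigma\ge1$. For state-independent rewards, $\sigma$ is the Minkowski asymmetry of $U$ (Grünbaum, 1963).

**Example.** By *binary decisions* we mean $A=\{0,1\}$ and $\rho_{s,a}=a$, as when a loan is denied or approved. Here $\sigma=1$. The same value holds for any number of simultaneous binary decisions, since a cube is centrally symmetric. For $k$ exclusive outcomes, $U=C$ is a simplex and $\sigma=k-1$. For scalar state-dependent rewards, $\sigma$ is the length of $U$ divided by the length of $C$.

**Worst-case cost.** For finite $\sigma$, define

$$
F_\sigma(v,\epsilon)=
\begin{cases}
\epsilon^{\sigma/(1+\sigma)}\,v & \text{if } v^{1+\sigma}\le\epsilon,\\[4pt]
\dfrac{v^{1+\sigma}+\sigma\epsilon}{1+\sigma} & \text{otherwise.}
\end{cases}
$$

Let $F_\infty(v,\epsilon)=\epsilon v$, which is the limit as $\sigma\to\infty$. The following is our main result.

**Theorem 2.3.** *Assume $C\ne\varnothing$, and let $v\in(0,1]$ and $\epsilon\in[0,1]$.*

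*(a) For every horizon and every population in which some blind policy earns $v$, there is a blind policy with robust $\epsilon$-parity that earns at least $F_\sigma(v,\epsilon)$.*

*(b) For every $\delta>0$ and every sufficiently long horizon, there is a population of at most $d+1$ groups, each a finite MDP, in which the best blind policy earns $v$ and every blind policy with $\epsilon$-parity earns at most $F_\sigma(v,\epsilon)+\delta$.*

Sections 3 and 4 describe the two constructions, and Appendix C completes the proof.

**Value of information.** Next, we vary what the decision-maker knows. The *guaranteed reward* of a setting is the infimum of the best fair reward over all horizons and all populations of finite MDPs in which the best unconstrained policy, given the same information, earns $v$.

**Theorem 2.4.** *Consider binary decisions and two groups, and let $v\in(0,1]$ and $\epsilon,\eta\in[0,1]$.*

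*(a) For aware policies with robust $\epsilon$-parity, the guaranteed reward is $F_1(v,\epsilon)$.*

*(b) Suppose each individual has a hidden label $y\in\{0,1\}$, and each pair $(z,y)$ has its own known MDP. For aware policies with equalized odds, meaning $\epsilon$-parity between the groups conditional on each label, the guaranteed reward is $F_1(v,\epsilon)$.*

*(c) Suppose the dynamics are known and the groups' initial distributions are at total variation distance at least $\eta$. For blind policies with $\epsilon$-parity, the guaranteed reward is*

$$
\frac v2\Big(\theta+\frac\epsilon\theta\Big),\qquad\text{where }\theta=\max\{v,\sqrt\epsilon,\sqrt\eta\}.
$$

Appendix C contains the proof. Part (c) shows that a proxy for the group does not improve the worst case until $\eta$ exceeds $\max\{v^2,\epsilon\}$. At $\eta=1$ the initial state reveals the group, so aware policies with known dynamics guarantee exactly $(1+\epsilon)v/2$.

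**Remark 2.5.** With known dynamics, the square root for blind policies requires groups whose observed states evolve differently. This happens when a hidden trait, such as the probability of repayment, is distributed differently across groups. Suppose instead that all groups share one known transition matrix, as in the separable MDPs of Wen et al. Then the approval rate $x(s_0)$ of a blind policy from each initial state is known. Following the policy with probability $(1+\epsilon)/2$, and otherwise approving at rate $1-x(s_0)$, satisfies $\epsilon$-parity and earns at least $(1+\epsilon)v/2$.

**Comparison to the conservative baseline.** Suppose the state requests a uniformly random binary action at each step, and the decision-maker earns $1$ per step until it first disobeys. Then $v=1$, but a policy that ignores the state earns at most $\sum_t w_t2^{-t-1}\le w_0$. Theorem 2.3 gives an exactly fair policy that earns at least $1/2$, and it remains fair under all dynamics.

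## 3 Algorithm for General MDPs

In this section and the next, $\sigma$ is finite. If $y-U/\sigma\subseteq C$, we subtract $\sigma y/(1+\sigma)$ from every individual reward. This does not affect parity, and it ensures that

$$
-U/\sigma\subseteq C. \tag{1}
$$

Let $q_{-1}=1$, and define

$$
q_t=q_{t-1}\frac{W_t}{W_t+\sigma w_t},\qquad e_t=q_{t-1}W_t,\qquad J(y)=\sum_t w_t(y-q_t)_+ . \tag{2}
$$

Let $\phi$ be the largest solution in $[0,1]$ of $J(\phi)=\sigma\epsilon/(1+\sigma)$.

> **Algorithm 1: Random reversal of a policy $\pi$.**
>
> 1. Independently of everything else, draw a step $L$, possibly $\infty$, with $\Pr[L>t]=\max\{q_t,\phi\}$.
> 2. On steps $t<L$, follow $\pi$.
> 3. On step $L$, draw an action $a$ from $\pi$ without executing it, and set $x=\rho_{s_L,a}$.
> 4. On every step $t\ge L$, play a random action whose mean individual reward in the current state is $-x/\sigma$.

Line 4 is possible by (1). For binary decisions with discounting and $\epsilon=0$, the rule is particularly simple. At each step, with probability $(1-\gamma)/(2-\gamma)$, it reverses the proposed decision and keeps the reversed decision forever.

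Intuitively, an executed decision counts with weight $w_t$, whereas a reversed one counts with weight $W_t/\sigma$ in the opposite direction. A small chance of reversal therefore cancels each decision in expectation, whatever the individual does later. The policy is still being followed at remaining weight $\theta$ with probability about $\theta^\sigma$. Stopping the reversals there leaves a disparity of about $\theta^\sigma\cdot\theta$, which we set equal to $\epsilon$.

**Theorem 3.1.** *Assume $\sigma<\infty$ and (1). Let $\pi'$ be the result of applying Algorithm 1 to $\pi$. Then $\rho_P^{(\pi')}\in\epsilon U$ for all dynamics $P$. In any population where $\pi$ earns $v$,*

$$
R^{(\pi')}\ge\max\{\phi v,\ F_\sigma(v,\epsilon)\}.
$$

*The same holds for an aware policy if the algorithm is applied to each $\pi_z$.*

Appendix A contains the proof. It does not use the Markov property, so the guarantee also covers hidden state and strategic behavior by individuals.

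## 4 Lower Bound

Our hard population has one type of individual for each direction in which the containment (1) is tight. The next lemma is a form of the standard optimality condition for containment under scaling and translation (Brandenberg and König, 2013).

**Lemma 4.1.** *There are a set $Z$ with $|Z|\le d+1$, positive probabilities $p_i$, vectors $u_i$, menus $m_i,m_i'\in\mathcal M$ and actions $a^i$, for $i\in Z$, such that*

$$
\sum_i p_iu_i=0,\qquad \langle u_i,m_i(a^i)\rangle=\max_{x\in U}\langle u_i,x\rangle=1,\qquad \min_{a\in A}\langle u_i,m_i'(a)\rangle\ge-\frac1\sigma .
$$

For binary decisions, the shifted rewards are $a-1/2$. We can take $Z=\{0,1\}$, $p_i=1/2$, $a^i=i$ and $u_i=4i-2$.

**Construction.** Fix a step $K$ and a number $r\in(0,1]$. Each individual has a sequence of types, which is unaffected by decisions. The first type $i_0$ is drawn from $p$. For $t<K$, we set $i_{t+1}=i_t$ with probability $e_{t+1}/e_t$, and otherwise redraw it from $p$. From step $K$ on, the type is constant. The individual's group is the final type $z=i_K$.

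The individual starts out *active*. An active individual is in state $(\min\{t,K\},i_t)$, which has menu $m_{i_t}$. They remain active if the decision is $a^{i_t}$. Any other decision moves them to an absorbing state $\bot_{i_t}$, which has menu $m'_{i_t}$, and their later types are not observed. The decision-maker earns $r$ for playing $a^i$ in state $(K,i)$, and $0$ otherwise.

A Markov chain conditioned on its value at step $K$ is again a Markov chain, and the state records the time up to $K$. Hence each group is a finite MDP. Let $\tau$ be the first step with $a_t\ne a^{i_t}$, or $\infty$ if there is none. The total weighted reward is $r(W_K-W_\tau)_+$. The unconstrained optimum is therefore $rW_K$, and a blind policy attains it.

**Theorem 4.2.** *For a blind policy $\pi$ in this population, let $\Delta(\pi)=\sum_zp_z\langle u_z,\rho_z^{(\pi)}\rangle$. Let $\xi=0$ if the individual rewards are state-independent, and $\xi=\sigma$ otherwise. Then*

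$$
\mathbb E\,(W_K-W_\tau)_+\le\frac{e_K+\sigma\big(\Delta(\pi)+\xi w_0\big)}{1+\sigma}. \tag{3}
$$

*If $\pi$ satisfies $\epsilon$-parity, then $\Delta(\pi)\le\epsilon$.*

Appendix B proves the lemma and the theorem. The idea is that waiting reveals more about the group but leaves less time to compensate. The redraw probabilities are chosen so that waiting gains exactly nothing before step $K$. For state-independent rewards, the bound is sharp at every horizon.

**Corollary 4.3.** *Fix a horizon and state-independent individual rewards. The infimum over populations of the ratio between the best blind reward with $\epsilon$-parity and the best blind reward is $\phi$. For horizon $T$ and $\epsilon=0$, it equals $\prod_{j=1}^T j/(j+\sigma)$, which is $1/(T+1)$ for binary decisions.*

Appendix C contains the proof. For a single binary decision, $\phi=(1+\epsilon)/2$.

## 5 Algorithm for Finite-State MDPs

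Algorithm 1 is optimal in the worst case, but a particular MDP may allow more. Suppose we have a model of the population as a whole, and want the best policy that stays exactly fair even if the model is wrong. We consider binary decisions and horizon $T$. The policy remembers a *promise*, which is the expected number of approvals still owed. The promise may depend on the policy's own draws, but not on the next state.

> **Algorithm 2: Planning in an MDP with transitions $P$ and initial distribution $D$.**
>
> 1. Set $V_T(s,0)=0$ for all $s$.
> 2. For $t=T-1,\dots,0$ and each $s$, compute
> $$G_t(s,a,j)=\frac{R_{s,a}}T+\sum_{s'}P_{s,a,s'}V_{t+1}(s',j)$$
> for $a\in\{0,1\}$ and $j\in\{0,\dots,T-t-1\}$. Let $V_t(s,\cdot)$ be the upper concave envelope on $[0,T-t]$ of the points $(a+j,\,G_t(s,a,j))$.
> 3. Choose an integer $j_0\in\{0,\dots,T\}$ that maximizes $\sum_sD_sV_0(s,j_0)$.
> 4. Return the following policy. In state $s_t$ with promise $j_t$, draw $(a_t,j_{t+1})$ so that $a_t+j_{t+1}$ has mean $j_t$ and $G_t(s_t,a_t,j_{t+1})$ has mean $V_t(s_t,j_t)$.

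**Theorem 5.1.** *For binary decisions and horizon $T$, Algorithm 2 uses $O(|S|^2T^2)$ arithmetic operations and returns a blind policy $\hat\pi$ with robust $0$-parity. Moreover, there are two groups of equal size, with possibly non-Markov dynamics whose mixture is the given MDP, for which no blind policy with $0$-parity earns more than $\hat\pi$.*

Appendix D contains the proof. In particular, $\hat\pi$ is optimal among blind policies with robust $0$-parity. For every such MDP, exact fairness under all dynamics costs as much as exact blind fairness for the worst division into two known groups.

## 6 Reinforcement Learning

We now turn to collecting data fairly when the dynamics are unknown. A *geometric rollout* of $\pi$ consists of the first $L\ge1$ transitions of a trajectory of $\pi$, where $L$ is independent of the trajectory and $\Pr[L>t]=\gamma^t$. This is the usual way to regard a discounted problem as an episodic one (Puterman, 1994). We show that the time left after such a rollout is enough to make the individual's total benefit independent of what happened during it.

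Suppose $\rho_{s,a}=\tilde\rho_a$ is scalar and state-independent. We rescale it to have minimum $0$ and maximum $1$.

> **Algorithm 3: Rollout of $\pi$ under a random quota.**
>
> 1. Draw $B$ uniformly from $[0,1]$, and set $b_0=B$.
> 2. Call $a$ *admissible* on step $t$ if $0\le b_t-w_t\tilde\rho_a\le W_{t+1}$. After playing $a_t$, set $b_{t+1}=b_t-w_t\tilde\rho_{a_t}$.
> 3. Follow $\pi$ until the first step $L$ on which its proposed action is inadmissible. If $L\ge1$, report $(s_0,a_0,\dots,a_{L-1},s_L)$.
> 4. From step $L$ on, play any admissible actions.

**Theorem 6.1.** *Assume scalar state-independent individual rewards, rescaled as above, and discount factor $\gamma\ge1/2$. The following hold for every policy and all dynamics.*

*(a) Algorithm 3 always has an admissible action, and $\sum_tw_t\tilde\rho_{a_t}=B$ on every trajectory.*

*(b) It reports with probability $\gamma$, and conditional on reporting, its output is a geometric rollout of $\pi$. Hence any learner that adaptively requests $n$ geometric rollouts can be run, with the same output distribution, on $n/\gamma\le2n$ individuals in expectation.*

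*For binary decisions and horizon $T$, draw $B$ uniformly from $\{0,1/T,\dots,1\}$ instead. Then (a) still holds, a complete episode of $\pi$ is obtained with probability $1/(T+1)$ independently of its content, and the reward is at least $v^2/2$ if $\pi$ earns $v$.*

Appendix E contains the proof. Part (a) is much stronger than parity, because each individual's realized benefit is independent of their group and of all earlier data. By the last claim and Theorem 2.3(b), this stronger property costs no more, in the worst case over finite horizons, than exact blind parity in expectation for two known groups.

For larger $\sigma$, late steps become harder to reach, and fairness eventually changes the statistical rate. We make this precise for policy evaluation, the basic subroutine of the cross-entropy algorithm of Wen et al.

A *fair evaluator* is given a blind policy $\pi$ and treats $n$ independent individuals from an unknown population. Each is treated by a blind policy that may depend on earlier trajectories and must almost surely satisfy $0$-parity. The evaluator must estimate $R^{(\pi)}$ to within $\alpha$ with probability at least $3/4$. Let $n(\alpha)$ be the least $n$ that suffices for all horizons, state spaces and populations.

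**Theorem 6.2.** *Assume $\sigma<\infty$ and $0<\alpha\le1/6$. With constants that depend only on $\sigma$,*

$$
n(\alpha)=\Theta(\alpha^{-2})\ \text{ if }\sigma<2,\qquad n(\alpha)=\Theta(\alpha^{-\sigma})\ \text{ if }\sigma>2 .
$$

*If $\sigma=2$, then $n(\alpha)$ is $\Omega(\alpha^{-2})$ and $O(\alpha^{-2}\log(1/\alpha))$.*

Appendix F contains the proof. Exact fairness thus preserves the unconstrained rate $\alpha^{-2}$ for decisions with two outcomes, costs at most a logarithm with three, and changes the exponent with four or more.

## 7 Conclusion

We have determined the worst-case cost of time-averaged parity for blind policies whenever exact parity is always feasible, and shown that it is attained without a model.

The results have limits. Our policies rely on lotteries with lasting consequences, which may be unacceptable in some applications. Robust exact parity also rules out giving reliable borrowers more loans in expectation, so it is better suited to data collection than to permanent deployment. Finally, our learning results concern sample size rather than regret. It remains open how the cost depends on the sizes of the groups, and whether Theorem 5.1 extends to positive tolerance and to discounting.

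## A Proof of Theorem 3.1

We first record some properties of the quantities in (2). We then prove parity, and finally bound the reward.

**Step 1.** The recursion for $q_t$ says that

$$
(q_{t-1}-q_t)W_t=\sigma w_tq_t. \tag{4}
$$

Hence $e_t-e_{t+1}=(q_{t-1}-q_t)W_t+q_tw_t=(1+\sigma)w_tq_t$. Since $e_t\le W_t$, which vanishes at the end of the horizon, telescoping gives

$$
\sum_{t\ge k}w_tq_t=\frac{e_k}{1+\sigma}. \tag{5}
$$

As $e_0=1$, we have $J(1)=\sigma/(1+\sigma)$. Also $J(0)=0$, and $J$ is continuous and nondecreasing, so $\phi$ exists.

For $x\in[0,1]$, we have $(1-x)^\sigma\le\exp(-\sigma x)\le1/(1+\sigma x)$. Taking $x=w_j/W_j$ and multiplying over $j<t$ gives

$$
q_{t-1}\ge W_t^\sigma,\qquad e_t\ge W_t^{1+\sigma}. \tag{6}
$$

The sequence $q_t$ decreases. If $k$ is the first step with $q_k\le y$, then (5) gives

$$
J(y)=yW_k-\frac{e_k}{1+\sigma}. \tag{7}
$$

If there is no such step, then $J(y)=0$. In either case, by (6),

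$$
J(y)\le\max_{x\ge0}\Big(yx-\frac{x^{1+\sigma}}{1+\sigma}\Big)=\frac{\sigma}{1+\sigma}\,y^{(1+\sigma)/\sigma}. \tag{8}
$$

**Step 2.** Let $Q_t=\max\{q_t,\phi\}=q_t+(\phi-q_t)_+$, so that $Q_{-1}=1$. By (5) and the choice of $\phi$,

$$
\sum_tw_tQ_t=\frac{1+\sigma\epsilon}{1+\sigma}.
$$

Fix dynamics $P$, and let $x_t\in U$ be the expected individual reward of $\pi$ on step $t$. Given $L=k$, the history through $s_k$ and the action proposed on step $k$ are distributed as under $\pi$. The conditional expected individual reward of $\pi'$ is therefore $x_t$ on steps $t<k$, and $-x_k/\sigma$ on every other step. Averaging over $L$ gives

$$
\rho_P^{(\pi')}=\sum_tc_tx_t,\qquad\text{where}\quad c_t=w_tQ_t-\frac{(Q_{t-1}-Q_t)W_t}{\sigma}.
$$

We have $Q_t\ge q_t$ and $Q_{t-1}-Q_t\le q_{t-1}-q_t$, so $c_t\ge0$ by (4). Exchanging the order of summation,

$$
\sum_t(Q_{t-1}-Q_t)W_t=\sum_jw_j(1-Q_j)=\frac{\sigma(1-\epsilon)}{1+\sigma}.
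$$

It follows that $\sum_tc_t=\epsilon$. Since $U$ is closed and convex, $\rho_P^{(\pi')}\in\epsilon U$.

**Step 3.** Let $r_t\in[0,1]$ be the expected reward of $\pi$ on step $t$, averaged over the population, so that $\sum_tw_tr_t=v$. Rewards are nonnegative and $L$ is independent of the trajectory of $\pi$. Hence

$$
R^{(\pi')}\ge\sum_tw_tQ_tr_t\ge\phi v .
$$

For any $y\in[0,1]$, we have $Q_tr_t\ge yr_t-(y-Q_t)_+$. Moreover,

$$
\sum_tw_t(y-Q_t)_+=\big(J(y)-J(\phi)\big)_+ .
$$

Indeed, both sides vanish for $y\le\phi$, and for $y>\phi$ we have $(y-Q_t)_+=(y-q_t)_+-(\phi-q_t)_+$.

Take $y=\theta^\sigma$, where $\theta=\max\{v,\epsilon^{1/(1+\sigma)}\}$. By (8),

$$
R^{(\pi')}\ge\theta^\sigma v-\frac{\sigma}{1+\sigma}\big(\theta^{1+\sigma}-\epsilon\big)=F_\sigma(v,\epsilon).
$$

This argument applies to blind and aware policies alike. ∎

## B Proofs of Lemma 4.1 and Theorem 4.2

Step 1 proves the lemma. Step 2 bounds $\Delta(\pi)$ in terms of $\tau$, and Step 3 evaluates that bound.

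**Step 1.** We work in the linear span of $U$. Since $-U/\sigma\subseteq U$, every nonzero linear functional takes both signs on $U$. Thus $0$ is an interior point of $U$, and by (1) also of every $H_m$. Each $H_m$ is a polytope, so there is a finite set $N_m$ such that

$$
H_m=\{x:\langle u,x\rangle\ge-1/\sigma\ \text{ for all }u\in N_m\}.
$$

Let $N=\bigcup_mN_m$ and $h(u)=\max_{x\in U}\langle u,x\rangle$. By (1), $h(u)\le1$ for all $u\in N$. Call $u\in N$ *tight* if $h(u)=1$.

Suppose $0$ is not in the convex hull of the tight vectors. Then some $y$ satisfies $\langle u,y\rangle>0$ for all tight $u$. After scaling $y$ down,

$$
\langle u,y\rangle-h(u)/\sigma>-1/\sigma\qquad\text{for all }u\in N .
$$

These finitely many strict inequalities persist when $h(u)/\sigma$ is replaced by $h(u)/\lambda$ for some $\lambda<\sigma$. Then $y-U/\lambda\subseteq C$, contradicting the definition of $\sigma$.

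By Carathéodory's theorem, $0=\sum_ip_iu_i$ for at most $d+1$ tight vectors $u_i$ and positive probabilities $p_i$. Choose $m_i'$ with $u_i\in N_{m_i'}$, and choose $m_i(a^i)$ to be a vertex of $U$ that attains $h(u_i)$. This proves the lemma. We also note that

$$
\langle u_i,x\rangle\ge-\sigma\qquad\text{for all }x\in U, \tag{9}
$$

because $-x/\sigma\in U$.

**Step 2.** If $\pi$ satisfies $\epsilon$-parity, then $\rho_z^{(\pi)}=b+\epsilon x_z$ for some vector $b$ and some $x_z\in U$. By the lemma, $\Delta(\pi)=\epsilon\sum_zp_z\langle u_z,x_z\rangle\le\epsilon$.

Now let $\pi$ be any blind policy, and abbreviate $\rho_t=\rho_{s_t,a_t}$. The group $z=i_K$ has distribution $p$, so

$$
\Delta(\pi)=\sum_tw_t\,\mathbb E\langle u_z,\rho_t\rangle .
$$

Let $\mathcal F_t$ be generated by $i_0,\dots,i_t$ and all of the policy's private randomness, which is independent of the types. For $t\le K$, the probability of no redraw between steps $t$ and $K$ is $e_K/e_t$. After a redraw, $u_z$ has mean zero. Therefore

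$$
\mathbb E[u_z\mid\mathcal F_t]=\beta_tu_{i_t},\qquad\text{where}\quad\beta_t=\frac{e_K}{e_{\min\{t,K\}}}\le1 .
$$

The event $\{\tau>t\}$ belongs to $\mathcal F_t$, and on it $\rho_t=m_{i_t}(a^{i_t})$. Hence

$$
\mathbb E\big[\langle u_z,\rho_t\rangle\,\mathbb I[\tau>t]\big]=\beta_t\Pr[\tau>t].
$$

On the event $\{\tau=k\}$, the policy observes nothing new after step $k$. Thus $\rho_t\,\mathbb I[\tau=k]$ is $\mathcal F_k$-measurable for every $t\ge k$. For $t>k$, the menu is $m'_{i_k}$, so $\langle u_{i_k},\rho_t\rangle\ge-1/\sigma$. For $t=k$, the same bound holds if there is only one menu, and (9) applies otherwise. So for all $t\ge k$,

$$
\mathbb E\big[\langle u_z,\rho_t\rangle\,\mathbb I[\tau=k]\big]\ge-\beta_k\Big(\frac1\sigma+\xi\,\mathbb I[t=k]\Big)\Pr[\tau=k].
$$

We sum these relations with weights $w_t$ and use $w_k\beta_k\le w_0$. This gives

$$
\Delta(\pi)\ge\mathbb E\,g(\tau)-\xi w_0,\qquad\text{where}\quad g(k)=\sum_{t<k}w_t\beta_t-\frac{\beta_kW_k}{\sigma}. \tag{10}
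$$

**Step 3.** For $k\le K$, we have $\beta_kW_k=e_K/q_{k-1}$. By (2), $1/q_k-1/q_{k-1}=\sigma w_k/e_k$. Hence for $k<K$,

$$
g(k+1)-g(k)=\frac{w_ke_K}{e_k}-\frac{e_K}{\sigma}\Big(\frac1{q_k}-\frac1{q_{k-1}}\Big)=0 .
$$

So $g(k)=g(0)=-e_K/\sigma$ for all $k\le K$. From step $K$ on, $\beta_t=1$. For every $k$, including $\infty$, we conclude that

$$
g(k)=-\frac{e_K}\sigma+\Big(1+\frac1\sigma\Big)(W_K-W_k)_+ .
$$

Substituting this into (10) and rearranging gives (3). ∎

## C Proofs of Theorem 2.3, Corollary 4.3 and Theorem 2.4

Steps 1 and 2 prove Theorem 2.3 for finite and infinite $\sigma$. Step 3 proves the corollary, and Steps 4 and 5 prove Theorem 2.4.

**Step 1.** Let $\sigma<\infty$. Part (a) follows from Theorem 3.1.

For part (b), fix $\theta\in(0,1]$, and let $K$ be the last step with $W_K\ge\theta$. As $w_0\to0$,

$$
W_K\to\theta,\qquad e_K\to\theta^{1+\sigma}. \tag{11}
$$

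The first limit holds because $\theta\le W_K<\theta+w_0$. For the second, the ratios $x_j=w_j/W_j$ with $j<K$ are at most $w_0/\theta$. Uniformly in these $j$, we therefore have $-\log(1+\sigma x_j)=(1+o(1))\,\sigma\log(1-x_j)$. Summing gives $\log q_{K-1}=(1+o(1))\,\sigma\log W_K$, as required.

If $\theta\ge v$, we use the population of Section 4 with $r=v/W_K\le1$. Its unconstrained optimum is $v$. By Theorem 4.2 and (11), every blind policy with $\epsilon$-parity earns at most

$$
\frac v\theta\cdot\frac{\theta^{1+\sigma}+\sigma\epsilon}{1+\sigma}+o(1). \tag{12}
$$

At $\theta=\max\{v,\epsilon^{1/(1+\sigma)}\}$, this equals $F_\sigma(v,\epsilon)+o(1)$.

**Step 2.** Let $\sigma=\infty$, and fix $c\in C$. For part (a), follow the given policy with probability $\epsilon$, and otherwise deliver mean individual reward $c$ on every step. This earns at least $\epsilon v$, and its expected individual reward always lies in $(1-\epsilon)c+\epsilon U$.

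For part (b), let $\kappa\in(0,1)$. For each vertex $x$ of $U$, add an action whose individual reward in every menu is $c+\kappa(x-c)$. This leaves $U$ unchanged. The enlarged intersection contains a scaled copy of $U$, so the new asymmetry $\sigma_\kappa$ is finite.

We claim that $\sigma_\kappa\to\infty$ as $\kappa\to0$. Otherwise, for some fixed $\lambda$ and a sequence $\kappa\to0$, a translate of $-U/\lambda$ lies within distance $\kappa\operatorname{diam}U$ of every $H_m$. A subsequential limit of these translates lies in $C$, contradicting $\sigma=\infty$.

Choose $\kappa$ with $F_{\sigma_\kappa}(v,\epsilon)\le\epsilon v+\delta/2$, and apply Step 1 to the enlarged menus with error $\delta/2$. The actions $a^i$ can be chosen among the original actions, since those attain every vertex of $U$. Deleting the added actions then preserves the unconstrained optimum and cannot increase the fair optimum. This proves Theorem 2.3.

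**Step 3.** By Theorem 3.1, the ratio in Corollary 4.3 is at least $\phi$. Let $K$ be the first step with $q_K\le\phi$. By (7) and the definition of $\phi$,

$$
\phi=\frac{e_K+\sigma\epsilon}{(1+\sigma)W_K}.
$$

Theorem 4.2, with $\xi=0$, shows that the ratio in the corresponding population is at most this number.

Such a step $K$ exists for horizon $T$, because $J(q_{T-1})=0$ and $\phi$ is the largest solution. With discounting, $q_t\to0$, so $K$ exists unless $\phi=0$. In that case $\epsilon=0$, and Theorem 4.2 bounds the ratio by $q_{K-1}/(1+\sigma)$, which tends to $0$ as $K\to\infty$.

Finally, for horizon $T$ and $\epsilon=0$, we have $\phi=q_{T-1}=\prod_{j=1}^Tj/(j+\sigma)$.

**Step 4.** In parts (a) and (b) of Theorem 2.4, the reward $F_1(v,\epsilon)$ is achieved by applying Algorithm 1 to each group's policy.

For the converse, let $P_0$ and $P_1$ be the two MDPs of Section 4, with $K$ and $r$ as in Step 1 and $\theta=\max\{v,\sqrt\epsilon\}$. Here $\Delta(\pi)=\rho_{P_1}^{(\pi)}-\rho_{P_0}^{(\pi)}$. Consider an aware policy $(\pi,\pi')$ for two groups of equal size.

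For (a), give both groups the equal mixture of $P_0$ and $P_1$. This is the construction without conditioning on the final type, so it is an MDP. Robustness requires parity also under the pairs of dynamics $(P_1,P_0)$ and $(P_0,P_1)$.

For (b), let the label be uniform in each group. Give label $y$ the dynamics $P_y$ in the first group and $P_{1-y}$ in the second.

In both cases the unconstrained optimum is $v$, and the constraint implies

$$
\rho_{P_1}^{(\pi)}-\rho_{P_0}^{(\pi')}\le\epsilon,\qquad\rho_{P_1}^{(\pi')}-\rho_{P_0}^{(\pi)}\le\epsilon .
$$

Adding these gives $\Delta(\pi)+\Delta(\pi')\le2\epsilon$. Averaging (3) over $\pi$ and $\pi'$ gives (12) again, which proves both parts.

**Step 5.** For part (c), use Step 1 with $\theta=\max\{v,\sqrt\epsilon,\sqrt\eta\}$. In that population, $\Pr[i_0=z\mid z]=(1+e_K)/2$. The initial distributions are therefore at distance $e_K$, and $e_K\ge W_K^2\ge\eta$ by (6). The upper bound on the reward is then (12).

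If $\sqrt\eta\le\max\{v,\sqrt\epsilon\}$, Algorithm 1 attains this bound. Otherwise $\theta=\sqrt\eta$, $\eta>\epsilon$ and $\eta>v^2$. Run Algorithm 1 with tolerance $\eta$. The resulting policy earns at least $v\sqrt\eta$, and the gap $\Delta$ between the two groups' approval rates satisfies $|\Delta|\le\eta$. If $|\Delta|\le\epsilon$, we are done. By symmetry, it remains to consider $\Delta>\epsilon$.

Let $\eta'\ge\eta$ be the distance between the initial distributions. There is a set $S_0$ of states to which the disfavored group assigns $\eta'$ more initial probability than the other group. The blind policy that always approves if $s_0\in S_0$, and never approves otherwise, has gap $-\eta'$. Use the first policy with probability

$$
\frac{\eta'+\epsilon}{\eta'+\Delta}\ \ge\ \frac{\eta'+\epsilon}{\eta'+\eta}\ \ge\ \frac{\eta+\epsilon}{2\eta},
$$

and the second policy otherwise. The mixture has gap exactly $\epsilon$. It earns at least $v(\eta+\epsilon)/(2\sqrt\eta)$, as claimed. ∎

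## D Proof of Theorem 5.1

We first analyze $\hat\pi$. We then show that it is optimal under a finite family of constraints, and finally combine those constraints into one.

**Step 1.** Computing all values $G_t(s,a,j)$ takes $O(|S|^2T^2)$ operations. Each envelope takes $O(T)$ operations because its points are sorted.

Under any dynamics, $\mathbb E[a_t+j_{t+1}]=\mathbb E[j_t]$ and $j_T=0$. The expected number of approvals is therefore $j_0$, so $\hat\pi$ satisfies robust $0$-parity. By backward induction, its reward in the given MDP is $V^*=\sum_sD_sV_0(s,j_0)$.

**Step 2.** Let $\Omega$ be the finite set of deterministic, history-dependent dynamics that use only initial states and transitions of positive probability in the given MDP. We claim that a policy whose expected number of approvals is the same for all $\omega\in\Omega$ earns at most $V^*$.

Describe a policy by its conditional action probabilities given the history. We prove the following by backward induction on $t$. If a policy started in state $s$ on step $t$ makes $b$ approvals in expectation under every such deterministic continuation, then its remaining reward in the MDP is at most $V_t(s,b)$.

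The case $t=T$ is immediate. For $t<T$, let $\pi_a$ be the probability that the first action is $a$, and consider $a$ with $\pi_a>0$. The dynamics following $a$ can be varied without changing those following the other action. Hence the expected number of later approvals, given $a$, is a constant $b_a$ that depends on neither the next state nor later transitions. We have $b=\sum_a\pi_a(a+b_a)$. By induction, the remaining reward is at most

$$
\sum_a\pi_a\Big(\frac{R_{s,a}}T+\sum_{s'}P_{s,a,s'}V_{t+1}(s',b_a)\Big).
$$

Each $V_{t+1}(s',\cdot)$ is linear between consecutive integers. The pair consisting of $b$ and this bound is thus a convex combination of the points that define $V_t(s,\cdot)$. So the bound is at most $V_t(s,b)$, completing the induction.

At $t=0$, the number $b$ is common to all possible initial states. The function $\sum_sD_sV_0(s,b)$ is also linear between integers, so it is at most $V^*$. This proves the claim.

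**Step 3.** A randomized policy is a distribution over the finitely many deterministic policies. By Steps 1 and 2, the linear program

$$
\max_{\pi,\ c\in\mathbb R}\ R_P^{(\pi)}\qquad\text{subject to}\qquad\rho_\omega^{(\pi)}=c\quad(\forall\omega\in\Omega)
$$

has value $V^*$. By duality, there are multipliers $\lambda_\omega$ such that

$$
R_P^{(\pi)}+\sum_\omega\lambda_\omega\big(\rho_\omega^{(\pi)}-c\big)\le V^*\qquad\text{for all }\pi\text{ and }c .
$$

Since $c$ is arbitrary, $\sum_\omega\lambda_\omega=0$.

Draw the initial state, and the successor of every history, independently according to the MDP. This expresses the MDP as a mixture $\mu$ over $\Omega$ with full support. For small $\delta>0$, both $\mu+\delta\lambda$ and $\mu-\delta\lambda$ are probability distributions, and we take these mixtures as the dynamics of the two groups. Their equal mixture is the given MDP. A blind policy with $0$-parity satisfies $\sum_\omega\lambda_\omega\rho_\omega^{(\pi)}=0$, so it earns at most $V^*$. ∎

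## E Proof of Theorem 6.1

We show that the quota is always met, compute the distribution of $L$, and then treat the finite horizon.

**Step 1.** Admissible actions maintain $0\le b_t\le W_t$. If $b_t\le W_{t+1}$, an action with $\tilde\rho_a=0$ is admissible. Otherwise $b_t>W_{t+1}\ge w_t$, because $\gamma\ge1/2$, and an action with $\tilde\rho_a=1$ is admissible. Since $W_t\to0$, we have $b_t\to0$. This proves (a).

**Step 2.** Generate a full trajectory $\zeta=(s_0,a_0,s_1,\dots)$ of $\pi$, independently of $B$. Couple the algorithm to agree with $\zeta$ until the first inadmissible proposal. Along $\zeta$, define

$$
X_t=\sum_{j\le t}w_j\tilde\rho_{a_j},\qquad I_t=[X_t,\ X_t+W_{t+1}].
$$

Since $0\le\tilde\rho\le1$, we have $[0,1]\supseteq I_0\supseteq I_1\supseteq\cdots$. The proposals on steps $0,\dots,t$ are therefore all admissible exactly when $B\in I_t$. Hence

$$
\Pr[L>t\mid\zeta]=W_{t+1}=\gamma^{t+1}.
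$$

The right side does not depend on $\zeta$, so $L$ is independent of $\zeta$. In addition, $\Pr[L\ge1]=\gamma$ and $\Pr[L>t\mid L\ge1]=\gamma^t$. A reported trajectory is thus a geometric rollout.

To serve a request from the learner, we run the algorithm on fresh individuals until it reports. This takes $1/\gamma$ individuals in expectation, which proves (b).

**Step 3.** For binary decisions and horizon $T$, each $b_t$ is a multiple of $1/T$. If $b_t>W_{t+1}$, then $b_t=W_t\ge w_t$, so Step 1 still applies. The interval $I_t$ contains exactly $T-t$ of the $T+1$ possible values of $B$. Hence

$$
\Pr[L>t\mid\zeta]=\frac{T-t}{T+1}=q_t .
$$

At $t=T-1$, this equals $1/(T+1)$. These are also the probabilities used by Algorithm 1 when $\sigma=1$ and $\epsilon=0$. Step 3 of Appendix A therefore gives reward at least $F_1(v,0)=v^2/2$. ∎

## F Proof of Theorem 6.2

The upper bound reweights randomly truncated trajectories, in the manner of Rhee and Glynn (2015). The lower bound hides the reward late in the population of Section 4.

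**Step 1.** Treat every individual by Algorithm 1 with $\epsilon=0$, so that $\Pr[L>t]=q_t$. This satisfies $0$-parity by Theorem 3.1. From each trajectory, compute

$$
Y=\sum_{t:\,W_t\ge\alpha/2}\frac{w_tR_{s_t,a_t}\,\mathbb I[L>t]}{q_t}.
$$

The omitted steps have total weight less than $\alpha/2$, so $|\mathbb EY-R^{(\pi)}|\le\alpha/2$.

For $t\le j$, the probability that both $L>t$ and $L>j$ is $q_j$. Also, $q_t\ge q_{t-1}/(1+\sigma)\ge W_t^\sigma/(1+\sigma)$ by (2) and (6). Expanding the square gives

$$
\mathbb EY^2\le2\sum_{t:\,W_t\ge\alpha/2}\frac{w_tW_t}{q_t}\le2(1+\sigma)\int_0^1\max\{x,\alpha/2\}^{1-\sigma}\,dx .
$$

The last inequality compares term $t$ with the integral over $(W_{t+1},W_t]$, using $\sigma\ge1$.

The integral is $O(1)$ for $\sigma<2$, $O(\log(1/\alpha))$ for $\sigma=2$, and $O(\alpha^{2-\sigma})$ for $\sigma>2$. By Chebyshev's inequality, the average of $n\ge16\,\mathbb EY^2/\alpha^2$ copies of $Y$ is within $\alpha/2$ of $\mathbb EY$ with probability at least $3/4$. This proves the upper bounds.

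**Step 2.** Consider two absorbing states with rewards $0$ and $1$, and an unknown initial distribution. Evaluation then amounts to estimating the mean of a Bernoulli variable. This requires $\Omega(\alpha^{-2})$ samples, even without a fairness constraint.

**Step 3.** Let $K$ be the last step with $W_K\ge6\alpha$, and let $K'$ be the last step with $W_{K'}\ge3\alpha$. For long horizons, $K'>K$.

Take the population of Section 4 with parameter $K$, and let the active states record the time up to $K'$. Make two copies of the active states used from step $K'$ on. The requested action earns $1$ in the first copy, and all other rewards are $0$. Consider two populations that differ only in which copy an active individual enters on step $K'$. Let $\pi$ always play the requested action. Its rewards in the two populations are $W_{K'}\ge3\alpha$ and $0$.

In either population, these changes give a policy no new information about the types, so (3) still holds. For every blind policy with $0$-parity, Markov's inequality and (11) give

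$$
\Pr[\tau\ge K']\le\frac{e_K+\sigma\xi w_0}{(1+\sigma)(W_K-W_{K'})}\ \longrightarrow\ \frac{(6\alpha)^{1+\sigma}}{3\alpha(1+\sigma)}\le(6\alpha)^\sigma
$$

as $w_0\to0$. Fix a horizon long enough that this probability is at most $2(6\alpha)^\sigma$.

Couple the evaluator's runs in the two populations so that they agree until some individual is active on step $K'$. By a union bound, they differ with probability at most $2n(6\alpha)^\sigma$. The two rewards are more than $2\alpha$ apart, so success with probability $3/4$ in both populations requires the runs to differ with probability at least $1/2$. Hence $n\ge(6\alpha)^{-\sigma}/4$. ∎
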